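# How Many False Edges Can Survive a Budget of Independence Tests?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a hidden causal graph lies in a given Markov equivalence class (MEC) can take exponentially many conditional independence tests. The known hard instances, however, miss only one edge of the class. We ask how many edges can be false when a budget of tests fails to refute the class, and we answer this for every MEC, up to a polynomial factor in the budget.

The answer is read off Pascal's triangle. Its rows $0,\dots,n-2$ have $\binom n2$ entries, and the cost of distinguishing the complete graph from graphs missing at least $k$ edges is the $k$-th largest of them. For a general MEC, the triangle is replaced by a collection of rows determined by a clique tree. The same triangle gives the optimal worst-case cost of learning an independence map with fewer than $k$ spurious edges. In particular, finding a single conditional independence in a graph with $dn$ edges takes $n^{d/2+O(1)}$ tests, and the best approximation ratio for the sparsest independence map achievable with $n^c$ tests is $\Theta(n/c)$.

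## 1 INTRODUCTION

Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (Verma and Pearl, 1990). Zhang, Shiragur and Uhler (2024) studied the cost of checking a proposed class with conditional independence (CI) tests. Up to polynomial factors, this cost is exponential in the size $s$ of the largest undirected clique of the essential graph.

Their lower bound deletes a single edge from this clique. It therefore leaves open whether a moderate number of tests could show that a proposal is nearly right. Each additional missing edge creates more independences, and a tester has to find only one of them. This suggests the following question:

> *If $T$ well-chosen CI tests fail to refute a proposed MEC, how many of its edges can still be absent from the hidden graph?*

We associate with each MEC a list of binomial coefficients, one for each edge. Up to a polynomial factor in $T$, the answer is the number of coefficients that are at least $T$. Equivalently, detecting $k$ errors costs the $k$-th largest coefficient. Our lower bound holds for adaptive randomized algorithms, and our algorithm spends polynomial time per test.

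For complete graphs, many edges can be hidden. A DAG with only one percent of all possible edges can look complete to exponentially many tests. A DAG with $(2c+O(1))n$ edges can look complete to $n^c$ tests. On the other hand, for every MEC, $O(n^3)$ tests rule out all errors other than extra edges. We use this fact to turn the tester into a learner with the same worst-case trade-off.

**Organization.** Section 2 fixes notation, and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats learning, and Section 7 discusses limitations. Deferred proofs are in the appendices.

### 1.1 Related Works

The closest work is Zhang et al. (2024), which treats the case $k=1$. Their discussion proposes approximate testing under the structural Hamming distance (SHD) or the structural intervention distance (SID) as future work. Our bounds settle both versions up to polynomial factors, with distance measured to the nearest member of the class.

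Franquesa Monés, Zhang and Uhler (2026) sharpen the exact lower bound to $2^s-s-1$ and learn the MEC exactly with $n^{O(s)}$ tests. Shiragur, Zhang and Uhler (2024) use $O(n^5)$ tests to learn a partition of the nodes together with a DAG on its parts. Neither work gives a trade-off between the number of tests and the number of wrong edges. Other limited-resource models restrict the size of conditioning sets (Kocaoglu, 2023), allow oracle errors (Harviainen et al., 2026), or count samples and measure distance between distributions (Canonne et al., 2017). The NP-hardness theorem of Chickering et al. (2004) concerns distributions that need not be faithful to a DAG, whereas ours are faithful.

Our polynomial subroutine builds on known tools. Claassen and Heskes (2011) read ancestral relations from minimal independences and dependences. Shiragur et al. (2024) and Franquesa Monés et al. (2026) use CI tests to find sets closed under descendants. Our first deletion rule is a form of the unshielded-triple check in RFCI (Colombo et al., 2012). Our use of random orders follows the chain-counting idea of Lubell (1966).

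## 2 PRELIMINARIES

### 2.1 Graph Definitions

All graphs have node set $V$, with $|V|=n$. For a DAG $\mathcal H$, let $E(\mathcal H)$ be its edge set and $\mathrm{pa}_{\mathcal H}(v)$ the parents of $v$. Let $\mathrm{An}_{\mathcal H}(U)$ be the set of ancestors of $U$, including $U$ itself. We write $\mathcal H\subseteq\mathcal G$ if every directed edge of $\mathcal H$ belongs to $\mathcal G$.

A path $u-z-v$ is an *unshielded triple* if $u,v$ are nonadjacent. It is a *v-structure* if it is oriented $u\to z\leftarrow v$. The distance $\mathrm{SHD}(\mathcal H,\mathcal G)$ counts the node pairs on which two DAGs differ in adjacency or direction.

### 2.2 D-Separation and Conditional Independence

The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. We use the following form of d-separation (Lauritzen, 1996). For disjoint sets $A,B,C$, we have $A\perp B\mid C$ in $\mathcal H$ exactly when $C$ separates $A$ from $B$ in the moral graph of the subgraph induced on $\mathrm{An}_{\mathcal H}(A\cup B\cup C)$. A consequence is the *local Markov property*: $u\perp v\mid C$ whenever $\mathrm{pa}_{\mathcal H}(v)\subseteq C$ and $C\cup\{u\}$ contains no descendant of $v$.

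A DAG is an *independence map* of $\mathcal H$ if all its d-separations hold in $\mathcal H$. Its skeleton then contains that of $\mathcal H$.

**Independence Query Oracles.** As in Zhang et al. (2024), the data are Markov and faithful to a hidden DAG $\mathcal H$. A CI test submits arbitrary disjoint sets $A,B,C$ and learns whether $A\perp B\mid C$ in $\mathcal H$.

### 2.3 Markov Equivalence Classes

The class $[\mathcal G]$ consists of the DAGs with the same skeleton and v-structures as $\mathcal G$. Its *essential graph* keeps the directions common to all members and leaves the other edges undirected. We use three standard facts (Andersson et al., 1997):

- The components of the undirected part, called chain components, are chordal.
- All nodes of a chain component have the same directed parents. For a subset $K$ of the component, we denote these by $\mathrm{pa}_{[\mathcal G]}(K)$.
- The members of $[\mathcal G]$ are obtained by independently orienting each chain component without cycles or v-structures.

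By chordality, there are at most $n$ maximal undirected cliques. Let $s$ be their largest size.

A *clique tree* of a chain component is a tree on its maximal cliques in which the cliques containing any given node form a subtree. A *rooted clique forest* $\mathcal F$ chooses a clique tree and a root for each chain component. For a clique $K$ of $\mathcal F$, let $S_K$ be its intersection with its parent, with $S_K=\varnothing$ at a root. The *block* of $K$ is the pair
$$P_K=\mathrm{pa}_{[\mathcal G]}(K)\cup S_K,\qquad R_K=K\setminus S_K .$$
The sets $R_K$ partition $V$. The next lemma is essentially known (cf. Blair and Peyton, 1993; Wienöbst et al., 2021), and Appendix A proves it.

**Lemma 1.** *Choose a rooted clique forest and a linear order on each $R_K$. Give each $v\in R_K$ the parent set consisting of $P_K$ and the predecessors of $v$ in $R_K$. The result is a member of $[\mathcal G]$, and every member arises in this way.*

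Define
$$\mathrm{dist}(\mathcal H,[\mathcal G])=\min_{\mathcal G'\in[\mathcal G]}\mathrm{SHD}(\mathcal H,\mathcal G').$$
We say that $[\mathcal G]$ *covers* $\mathcal H$ if $\mathcal H\subseteq\mathcal G'$ for some $\mathcal G'\in[\mathcal G]$. In that case the distance equals $|E(\mathcal G)|-|E(\mathcal H)|$.

## 3 MAIN RESULTS

**Testing Problem.** We are given $[\mathcal G]$ and an integer $1\le k\le|E(\mathcal G)|$. A tester must accept with probability at least $2/3$ when $\mathcal H\in[\mathcal G]$. It must reject with probability at least $2/3$ when $\mathrm{dist}(\mathcal H,[\mathcal G])\ge k$. Let $Q_k(\mathcal G)$ be the least worst-case number of CI tests of such a tester.

**Definition 2.** The *Pascal list* of a block $(P,R)$ is the multiset containing

- one copy of $\binom{a+b}{a}$ for each pair $a,b\ge0$ with $a+b\le|R|-2$;
- $|P|$ copies of $\binom{a+b}{a}$ for each pair $a,b\ge 0$ with $a+b=|R|-1$.

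Its length $\binom{|R|}2+|P||R|$ is the number of edges with head in $R$. Merging the lists of all blocks of $\mathcal F$ thus gives $|E(\mathcal G)|$ numbers. Let $\Lambda_k(\mathcal G)$ be the $k$-th largest of them, maximized over $\mathcal F$.

This parameter is computable in polynomial time (Appendix A). For a complete DAG $\mathcal K_n$, it is the $k$-th largest entry in rows $0,\dots,n-2$ of Pascal's triangle. For example, the values for $\mathcal K_6$ are $6,4,4,3,3,2,1,\dots,1$.

**Theorem 3.** *For every MEC $[\mathcal G]$ and every $1\le k\le |E(\mathcal G)|$,*
$$Q_k(\mathcal G)\ \ge\ \frac{\Lambda_k(\mathcal G)}{3n\,s^{201}} .$$

**Theorem 4.** *There is a tester that uses $O(n^3s^2\Lambda_k(\mathcal G))$ CI tests and polynomial time per test. It never rejects a member of $[\mathcal G]$.*

The parameter depends on how the cliques overlap. If the essential graph consists of $n/s$ disjoint $s$-cliques, then $\Lambda_k=\Lambda_{\lceil ks/n\rceil}(\mathcal K_s)$. If it consists of $s$-cliques that all share $s-1$ nodes, then every non-root block has $|R|=1$. In that case $\Lambda_k=1$ for all $k>\binom s2$, however many cliques there are.

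Pascal's triangle also governs learning.

**Theorem 5.** *Let $1\le k\le\binom n2$. Consider algorithms that, for every hidden $\mathcal H$ on $n$ nodes, output with probability at least $2/3$ an independence map with fewer than $|E(\mathcal H)|+k$ edges. The optimal worst-case number of CI tests is $\Lambda_k(\mathcal K_n)$, up to a factor polynomial in $n$.*

Evaluating the parameter gives the following statements, proved in Appendix D. Here $h_2$ is the binary entropy in bits, and $n\to\infty$.

**Corollary 6.**

1. *Fix $0<\varepsilon<1$. Distinguishing $[\mathcal K_n]$ from DAGs missing at least $\varepsilon\binom n2$ edges takes $2^{(\eta+o(1))n}$ tests, where $\eta\in(0,1)$ is the unique solution of*
$$\int_0^1\max\Big\{0,\ 1-\frac{\eta^2}{h_2(\theta)^2}\Big\}\,d\theta=\varepsilon .$$
2. *Fix an integer $d\ge1$. Finding one valid CI statement in a DAG with at most $dn$ edges takes $n^{d/2+O(1)}$ tests. The $O(1)$ term is bounded in absolute value independently of $d$.*
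3. *For every sufficiently large constant $c$, the best approximation ratio for the number of edges of an independence map, using $n^c$ tests, is $\Theta(n/c)$.*

### 3.1 Overview of Techniques

Consider a node that has lost an incoming edge. Suppose it keeps $a$ parents in its block and has $b$ successors there. The local Markov property reveals the loss if the conditioning set includes those $a$ nodes and excludes those $b$ nodes. Guessing such a split takes about $\binom{a+b}a$ attempts.

**Lower Bound.** We let each node keep just enough parents to make this guess expensive. The difficulty is that deleting so many edges creates other separations that are cheap to find. We destroy them by restoring a small set of edges. This set comes from covering a convex region of Pascal's triangle by rectangles of small total perimeter. Lowering the budget by a polynomial factor pays for all restored edges.

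**Upper Bound.** We first check that $[\mathcal G]$ covers $\mathcal H$, and then guess splits using random orders of the blocks. Every missing edge can be charged to a distinct entry of a Pascal list. Hence $k$ missing edges force some split to cost at most $\Lambda_k$.

## 4 LOWER BOUND

Consider one ordered block $(P,R)$. Name the nodes of $R$ by their positions $0,\dots,m$, where $m=|R|-1$. Initially node $t$ has the parents $P\cup\{0,\dots,t-1\}$. The key lemma, proved in Appendix B, says which edges to delete.

**Lemma 7.** *Let $s\ge2$, $|R|\le s$ and $T>s^{202}$. One can delete at least as many edges with head in $R$ as the block's Pascal list has entries $\ge T$, so that the following holds for some set $J\subseteq\{1,\dots,m\}$ and integers $1\le x_t\le t$, $t\in J$.*

1. *Nodes outside $J$ keep all their parents, and all edges $t-1\to t$ remain.*
2. *For $t\in J$, we have $\binom{x_t+m-t}{x_t}\ge T/s^{201}$.*
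3. *Let $t\in J$ and $0\le h<x_t$. Every other node of $P\cup\{0,\dots,t\}$ is adjacent to $h$ or shares with $h$ a child in $\{0,\dots,t\}$.*

Fix a rooted clique forest and an order on each block. These define $\mathcal G'\in[\mathcal G]$ by Lemma 1. Let $\mathcal H\subseteq\mathcal G'$ result from applying Lemma 7 to every block. Call a set $C$ *exposing* if, for some block and some $t\in J$,
$$\{0,\dots,x_t-1\}\ \subseteq\ C\cap R\ \subseteq\ \{0,\dots,t\}.\tag{1}$$

**Lemma 8.** *If $C$ is not exposing, then every test with conditioning set $C$ has the same answer in $\mathcal H$ and $\mathcal G$.*

*Proof.* By property 1, the endpoints of each deleted edge remain joined by a directed path. So $\mathcal H$ and $\mathcal G'$ have the same ancestor relation. For a test $(A,B,C)$, let $U=\mathrm{An}(A\cup B\cup C)$. Let $M\subseteq M'$ be the moral graphs of the subgraphs of $\mathcal H$ and $\mathcal G'$ induced on $U$. It suffices to show that $M-C$ and $M'-C$ have the same components.

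If $U$ meets the set $R$ of a block, then $U\cap R=\{0,\dots,t\}$ for some $t$. Put $W=P\cup\{0,\dots,t\}\subseteq U$. Every edge of $M'$ lies inside one of these sets $W$, so we need only show that $W\setminus C$ is connected in $M-C$.

If $t\notin J$, then $W$ consists of $t$ and its parents, and is a clique of $M$. Suppose $t\in J$. The second inclusion of (1) holds because $C\subseteq U$, so the first must fail. Thus some $h<x_t$ is outside $C$. By property 3, $h$ is adjacent in $M$ to all other nodes of $W$. ∎

*Proof of Theorem 3.* Put $T=\Lambda_k(\mathcal G)$. At least one test is needed to reject the empty DAG, which proves the bound when $T\le s^{202}$.

Otherwise, take a forest attaining $\Lambda_k(\mathcal G)$. Order its blocks independently and uniformly at random, and construct $\mathcal H$ as above. At least $k$ edges are deleted, so $\mathrm{dist}(\mathcal H,[\mathcal G])\ge k$ always.

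Fix a set $C$, a block, and $t\in J$. Condition on the set $Y$ of nodes that occupy the first $x_t$ or the last $m-t$ positions. The nodes in the first $x_t$ positions form a uniformly random $x_t$-subset of $Y$, and (1) requires this subset to equal $C\cap Y$. By property 2, this has probability at most $s^{201}/T$. There are at most $n$ choices of block and position, so
$$\Pr[C\text{ is exposing}]\le n s^{201}/T .$$

Now fix the random bits of a tester making at most $q$ tests. Its run on $\mathcal G$ uses a fixed list of conditioning sets. If none is exposing, Lemma 8 shows that its run on $\mathcal H$ is identical. Averaging over the random bits, the two acceptance probabilities differ by at most $qns^{201}/T$. They must differ by at least $1/3$. ∎

## 5 UPPER BOUND

### 5.1 Polynomially Many Tests Give a Covering Class

We use three known properties of d-separation, justified in Appendix C.

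**Lemma 9.** *Suppose $u\perp v\mid S$ in $\mathcal H$, and let*
$$D=\{z\notin S\cup\{u,v\}:\ u\not\perp v\mid S\cup\{z\}\}.$$

1. *If no single node can be dropped from $S$ while keeping the separation, then $S\subseteq\mathrm{An}_{\mathcal H}(\{u,v\})$.*
2. *The set $D$ is closed under taking descendants in $\mathcal H$.*
3. *If $z\notin S\cup D\cup\{u,v\}$, then $u\perp z\mid S$ or $v\perp z\mid S$.*

A *certified graph* is an undirected graph $\Gamma$ together with, for each nonadjacent pair $u,v$, a set $S_{uv}$ such that $u\perp v\mid S_{uv}$ in $\mathcal H$. Such a graph contains the skeleton of $\mathcal H$.

> **Algorithm 1: Refining a certified graph $\Gamma$.**
>
> 1. Process each nonadjacent pair $u,v$ as follows, and do the same for each new such pair as soon as it appears. Drop nodes from $S_{uv}$ one at a time, keeping the separation, until none can be dropped. Then compute the set $D_{uv}$ of Lemma 9.
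> 2. Apply these rules until neither applies.
>    - **(a)** If $u-z-v$ is unshielded and $z\notin S_{uv}\cup D_{uv}$, test $u\perp z\mid S_{uv}$ and $v\perp z\mid S_{uv}$. Delete an edge whose ends are separated, recording the separator $S_{uv}$.
>    - **(b)** If an edge $y-z$ and two computed sets $D,D'$ satisfy $y\in D\setminus D'$ and $z\in D'\setminus D$, delete the edge, recording the separator $V\setminus(D\cup D')$.
> 3. Output the MEC with skeleton $\Gamma$ whose v-structures are the unshielded triples $u-z-v$ with $z\in D_{uv}$.

**Proposition 10.** *Algorithm 1 uses $O(n^4)$ tests and polynomial time. The MEC in step 3 exists and covers $\mathcal H$.*

*Proof.* By Lemma 9(3), rule (a) always deletes an edge. For rule (b), Lemma 9(2) shows that $V\setminus D$ and $V\setminus D'$ are closed under ancestors. In the moral graph on their union, every edge therefore lies within one of these two sets. So no edge joins $D\setminus D'$ to $D'\setminus D$, and the recorded separator is valid. Thus $\Gamma$ stays certified. Each pair is processed once, using $O(n^2)$ tests.

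At termination, let $\omega(z)$ count the nonadjacent pairs $u,v$ with $z\in D_{uv}$. Order $V$ by increasing $\omega$, breaking ties by a topological order of $\mathcal H$. By Lemma 9(2), $\omega$ is nondecreasing along edges of $\mathcal H$, so this is again a topological order of $\mathcal H$. Orienting $\Gamma$ by it gives a DAG $\mathcal G'\supseteq\mathcal H$.

Consider an unshielded triple $u-z-v$. Since rule (a) does not apply, there are two cases.

- If $z\in S_{uv}$, then $z$ precedes $u$ or $v$ by Lemma 9(1). The triple is not a v-structure of $\mathcal G'$.
- If $z\in D_{uv}$, then $D_{uv}$ contains $z$ but not $u$. Since rule (b) does not apply, every computed set containing $u$ also contains $z$. Hence $\omega(u)<\omega(z)$, and likewise $\omega(v)<\omega(z)$. The triple is a v-structure of $\mathcal G'$.

So step 3 describes $[\mathcal G']$. A DAG with a given skeleton and given v-structures can be found in polynomial time whenever one exists (Dor and Tarsi, 1992). ∎

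**Corollary 11.** *Given $[\mathcal G]$, one can compute in polynomial time a list of $O(n^3)$ tests such that $[\mathcal G]$ covers every DAG that agrees with $\mathcal G$ on the list.*

*Proof.* For each nonadjacent pair of $\mathcal G$, compute a separator in $\mathcal G$ from which no node can be dropped. Simulate Algorithm 1 from the skeleton of $\mathcal G$ with these separators, using $\mathcal G$ as the oracle. No edge is deleted, and each pair needs $O(n)$ tests. The output covers $\mathcal G$ and has the same skeleton, so it is $[\mathcal G]$.

List the initial separations and all tests of this run. If $\mathcal H$ gives the same answers, the simulation is also a valid run for $\mathcal H$, and Proposition 10 applies. ∎

Peters and Bühlmann (2015) show that $\mathrm{SID}(\mathcal H,\mathcal G')=0$ exactly when $\mathcal H\subseteq\mathcal G'$. So these $O(n^3)$ tests already distinguish $\mathcal H\in[\mathcal G]$ from $\min_{\mathcal G'\in[\mathcal G]}\mathrm{SID}(\mathcal H,\mathcal G')\ge1$.

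### 5.2 Random Orders Find a Missing Edge

A *candidate block* is a pair $(\mathrm{pa}_{[\mathcal G]}(K)\cup S,\ K\setminus S)$, where $K$ is a maximal undirected clique and $S$ is empty or the intersection of $K$ with another such clique. There are at most $n^2$ candidates, and they include every block of every rooted clique forest.

One *round* does the following for each candidate $(P,R)$. Draw a uniformly random order of $R$. For $v\in R$, let $C_v$ consist of $P$ and the nodes of $R$ before $v$ in this order. Test
$$u\perp v\mid C_v\setminus\{u\}\qquad\text{for all } v\in R,\ u\in(P\cup R)\setminus\{v\}.$$
A round makes at most $n^3s$ tests, all on pairs that are adjacent in $\mathcal G$.

Suppose $\mathcal H\subseteq\mathcal G'\in[\mathcal G]$, and represent $\mathcal G'$ by ordered blocks using Lemma 1. Call $v$ *deficient* if $\mathrm{pa}_{\mathcal H}(v)\ne\mathrm{pa}_{\mathcal G'}(v)$. If $v\in R$ has $a$ parents of $\mathcal H$ in $R$ and $b$ successors in $R$, its *cost* is $\binom{a+b}a$.

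**Lemma 12.**

1. *If some deficient node has cost at most $T$, a round finds an independence with probability at least $1/(sT)$.*
2. *If $|E(\mathcal G)|-|E(\mathcal H)|\ge k$, some deficient node has cost at most $\Lambda_k(\mathcal G)$.*

*Proof.* (1) Let $v$ be that node, and take $u\in\mathrm{pa}_{\mathcal G'}(v)\setminus\mathrm{pa}_{\mathcal H}(v)$. The random order puts the $a$ parents before $v$ and the $b$ successors after $v$ with probability
$$\frac{a!\,b!}{(a+b+1)!}=\frac1{(a+b+1)\binom{a+b}a}\ge\frac1{sT}.$$
In that event, $\mathrm{pa}_{\mathcal H}(v)\subseteq C_v\setminus\{u\}$ and $C_v\cup\{u\}\subseteq\mathrm{pa}_{\mathcal G'}(v)$. The last set contains no descendant of $v$ in $\mathcal H$. The local Markov property gives $u\perp v\mid C_v\setminus\{u\}$.

(2) Let $T$ be the least cost of a deficient node. Take a deficient node with parameters $a,b$, and let $j=|R|-1-b$ be its number of predecessors. It has lost at most $(j-a)+|P|$ edges. Charge them to the entries $\binom{a'+b}{a'}$ with $a\le a'<j$ and to the $|P|$ copies of $\binom{j+b}j$.

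These entries belong to the block's Pascal list, and each is at least $\binom{a+b}a\ge T$. Different nodes of a block have different $b$, so no entry is charged twice. Hence at least $k$ entries are $\ge T$, and $T\le\Lambda_k(\mathcal G)$. ∎

*Proof of Theorem 4.* Perform the tests of Corollary 11, followed by $2s\Lambda_k(\mathcal G)$ independent rounds. Accept exactly when all answers agree with $\mathcal G$. Members of $[\mathcal G]$ are always accepted.

Suppose $\mathrm{dist}(\mathcal H,[\mathcal G])\ge k$ and $\mathcal H$ passes the initial tests. Then $[\mathcal G]$ covers $\mathcal H$, and at least $k$ edges are missing. By Lemma 12, the probability that no round finds an independence is at most $e^{-2}<1/3$. ∎

## 6 LEARNING VS. TESTING

Algorithm 1 can absorb any independence found in a round. This gives a learner for every budget $T\ge1$.

> **Algorithm 2: Learning with budget $T$.**
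>
> 1. Let $\Gamma$ be the complete graph.
> 2. Refine $\Gamma$ by Algorithm 1, obtaining a class $[\mathcal G]$.
> 3. Perform $\lceil nT\ln(3n^2)\rceil$ rounds for $[\mathcal G]$. If an independence is found, delete the corresponding edge of $\Gamma$, record its separator, and return to step 2.
> 4. Output $[\mathcal G]$.

**Proposition 13.** *Algorithm 2 uses $O(n^7T\log n)$ tests, and its output always covers $\mathcal H$. With probability at least $2/3$, the output has a member $\mathcal G'\supseteq\mathcal H$ and a block representation of it in which every deficient node has cost greater than $T$.*

*Proof.* Every iteration but the last deletes an edge, so there are at most $n^2$ iterations. Each uses $O(n^5T\log n)$ tests and produces a covering class. In each iteration, fix $\mathcal G'\supseteq\mathcal H$ and its representation before step 3. If some deficient node has cost at most $T$, Lemma 12(1) bounds the probability of stopping by $1/(3n^2)$. A union bound finishes the proof. ∎

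*Proof of Theorem 5.* A learner gives a tester for $\mathcal K_n$, which accepts exactly when the learned graph is complete. So Theorem 3 gives the lower bound.

For the upper bound, run Algorithm 2 with $T=\Lambda_k(\mathcal K_n)$. Every member of a covering class is an independence map. Suppose the event of Proposition 13 holds, and number the nodes $0,\dots,n-1$ in a topological order of $\mathcal G'$.

Let node $j$ be deficient, with in-degree $d$ in $\mathcal H$, and put $b=n-1-j$. Its cost is at most $\binom{d+b}d$, so this number exceeds $T$. It has lost at most $j-d$ edges, which we charge to the entries $\binom{a+b}a$ with $d\le a<j$. These entries lie in rows $0,\dots,n-2$, exceed $T$, and are distinct for distinct nodes. Fewer than $k$ entries exceed $T$, so fewer than $k$ edges are spurious. ∎

The same algorithm reaches the exact learning bound of Franquesa Monés et al. (2026) at $T=n^s$, where $s$ now refers to $[\mathcal H]$. Indeed, the predecessors of the first deficient node of a block keep all their parents. Consecutive ones are thus joined by covered edges of $\mathcal H$, which are reversible (Chickering, 1995). These predecessors therefore form an undirected clique of $[\mathcal H]$, so the deficient node has cost at most $n^s$. Under the event of Proposition 13, there is no such node.

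## 7 DISCUSSION

We determined, for every MEC and up to polynomial factors, how the number of CI tests trades off against the number of false edges that can go unnoticed. In the worst case, approximate learning obeys the same trade-off.

The polynomial factors are large and have not been optimized. For $k=1$, the bounds of Zhang et al. (2024) and Franquesa Monés et al. (2026) are sharper in this respect.

The choice of distance also matters. Our hard instances differ from $\mathcal G$ in at least $k$ adjacencies, so Theorem 3 also applies to the SHD between essential graphs (Tsamardinos et al., 2006). Theorem 4 does not apply to that distance, since one missing edge can orient many others. The exact trade-off for that distance remains open, as does its finite-sample counterpart.

## A BLOCKS AND PASCAL LISTS

### A.1 Proof of Lemma 1

It suffices to treat one chain component. Its valid orientations are the acyclic ones in which every parent set is a clique.

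Given a rooted clique tree, list its cliques with parents before children. Then $S_K$ is the intersection of $K$ with the union of all earlier cliques. Concatenate the chosen orders of the sets $R_K$, and orient edges forward. Take an edge $u\to v$, and let $K$ be the first clique containing both ends. They are not both in $S_K$, and $S_K$ precedes $R_K$, so $v\in R_K$. Hence the parents of $v\in R_K$ are exactly $S_K$ and its predecessors in $R_K$. These form a clique.

Conversely, take a valid orientation. It has only one source, since a shortest path between two sources would contain a v-structure. We build the tree by inserting nodes in topological order, starting with the source as the root.

When $v$ is inserted, let $X$ be its parent set and $u$ the last node of $X$. Let $K$ be the current clique with $u\in R_K$. Since $X$ is a clique, $X\subseteq\mathrm{pa}(u)\cup\{u\}\subseteq K$. If $X=K$, add $v$ to $K$ at the end of $R_K$. Otherwise attach $X\cup\{v\}$ as a new child of $K$. Both operations give a clique tree of the enlarged graph, preserve the earlier parent sets, and assign $v$ the parent set $X$. ∎

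### A.2 Computing $\Lambda_k$

There are $O(s^2)$ possible values $T$. For each, it suffices to maximize the number of entries $\ge T$ separately in each chain component.

The clique trees of a connected chordal graph are exactly the spanning trees on its maximal cliques that maximize $\sum|K\cap K'|$ over tree edges (Blair and Peyton, 1993). Fix a root. Give an arc from $K'$ to $K$ the weight $n^2|K\cap K'|$, plus the number of entries $\ge T$ in the list of $K$ when its parent is $K'$. The second terms sum to less than $n^2$ on any clique tree. On an arbitrary spanning tree they sum to less than $n^3$, so we multiply the first terms by a further factor $n$.

A maximum-weight arborescence is then a clique tree, and it maximizes the count for that root. It can be found in polynomial time (Edmonds, 1967). Finally, try every root and add the root's own count.

## B OMITTED PROOF OF THE LOWER BOUND

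We prove Lemma 7. If no entry is at least $T$, delete nothing and take $J=\varnothing$. Otherwise $2^m\ge T>s^{202}$, so $m>202$. Put
$$L=\ln m,\qquad \sigma=\ln T-200L>2L .$$

### B.1 A Convex Region

For real $a,b\ge0$, let
$$F(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b,$$
with $0\ln0=0$. This function is symmetric, concave and nondecreasing, and $\partial_aF=\ln\frac{a+b}a$. For integers, the standard entropy bounds give
$$\frac{e^{F(a,b)}}{a+b+1}\le\binom{a+b}a\le e^{F(a,b)}.\tag{2}$$
The region $\Omega=\{(a,b):F(a,b)\ge\sigma\}$ is convex and closed upward.

Write $f(t)=F(t,m-t)$. Then $f(1)\le L+1<\sigma$ and $f(m/2)=m\ln2\ge\sigma+200L$. So there is a unique $\alpha\in(1,m/2)$ with $f(\alpha)=\sigma$. Define
$$w=m-2\alpha,\qquad\rho=\sqrt{\frac{m-\alpha}{\alpha}},\qquad\gamma=\sqrt{\alpha(m-\alpha)},\qquad\lambda=\ln\frac m\alpha=\ln(1+\rho^2).$$
Direct calculation, using $\alpha>1$, gives
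$$\gamma-\alpha=\frac w{\rho+1},\qquad m-\alpha-\gamma=\rho(\gamma-\alpha),\qquad \rho^2\le w+1,\qquad 0<2\ln\rho\le\lambda\le L.\tag{3}$$
The inequality $h_2(\theta)\le2\sqrt{\theta(1-\theta)}$ (Lin, 1991), at $\theta=\alpha/m$, gives $F(\gamma,\gamma)=2\gamma\ln2\ge\sigma$. Hence
$$(\alpha,m-\alpha),\quad(\gamma,\gamma),\quad(m-\alpha,\alpha)\quad\text{all lie in }\Omega.\tag{4}$$

Let $\Delta=100L/\ln\rho\ge200$. Since $f$ is concave and $f'(\alpha)=2\ln\rho$,
$$f(t)<\ln T\qquad\text{for }\alpha\le t\le m\text{ with } t<\alpha+\Delta.\tag{5}$$
In particular $\alpha+\Delta\le m/2$, so $w\ge400$.

### B.2 Deleting Edges

Let $J$ be the set of integers in $[\alpha,m-\alpha]$, so that $|J|\le w+1$. For $t\in J$, let $\xi_t$ solve $F(\xi_t,m-t)=\sigma$, and put $x_t=\lceil\xi_t\rceil$. By monotonicity, $\alpha\le\xi_t\le x_t\le t$, and $x_t$ is nondecreasing in $t$. By (2),
$$\binom{x_t+m-t}{x_t}\ge\frac{e^\sigma}{m+1}\ge\frac T{s^{201}},$$
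which is property 2.

Provisionally delete all edges from $P$ to $J$. Also delete all internal edges $h\to i$ with $i\in J$ and $x_i\le h<i$.

Match each internal edge $h\to i$ with the pair $(a,b)=(h,m-i)$. This is a bijection onto the pairs with $a+b\le m-1$, and the deleted edges correspond exactly to the pairs in $\Omega$. By (2), they include all edges whose entry $\binom{a+b}a$ is at least $T$. Call the other deleted internal edges *spare*.

There are at least $w/2-1\ge w/3$ integers $i$ with $|i-m/2|\le w/4$. For each of them, concavity gives $f(i)\ge\sigma+100L$. On the interval $\xi_i\le a\le i$, we have $\partial_aF(a,m-i)\le\lambda$. Therefore every integer $h\in[\xi_i,\xi_i+100L/\lambda)$ satisfies $h<i$ and $F(h,m-i)<\ln T$. There are at least $99L/\lambda$ such integers, so
$$\#\{\text{spare edges}\}\ge33\,wL/\lambda.\tag{6}$$

### B.3 Restoring Edges

We restore three kinds of edges.

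**Path edges.** Restore every edge $t-1\to t$. This costs at most $w+1$ edges and establishes property 1.

**Rectangle edges.** We cover $\Omega\cap J^2$ by product sets $X\times Y\subseteq\Omega\cap J^2$, and call $|X|+|Y|$ the *weight* of such a rectangle. By (4), the points with $a,b\ge\gamma$ form one rectangle, of weight at most $2(w+1)$.

Next consider the points with $a<\gamma$. By (3), there are at most $w/(\rho+1)+1$ such values of $a$. For each, the set $\{b\in J:(a,b)\in\Omega\}$ is a final segment of $J$.

Let $\beta=\lceil\rho\rceil\ge2$, and index $J$ downward from its largest element by $0,1,\dots$. An interval of indices is *aligned* if it has the form $[j\beta^e,(j+1)\beta^e)$. Using the base-$\beta$ expansion of its length, partition each segment into aligned intervals, with at most $\beta-1$ of each length. For every interval $Y$ that occurs, take the rectangle $X\times Y$, where $X$ is the set of values $a$ whose partition uses $Y$.

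Aligned intervals of a fixed length are disjoint. Their rectangles thus have total weight at most
$$(w+1)+(\beta-1)\Big(\frac w{\rho+1}+1\Big)\le2w+\rho+1\le3w .$$
Since $\beta^3\ge1+\rho^2$, the number of lengths is at most $1+L/\ln\beta\le4L/\lambda$. The transposed rectangles cover the points with $b<\gamma$. The whole cover therefore has weight at most $24wL/\lambda+2(w+1)$.

For each rectangle $X\times Y$, let $I=\{m-b:b\in Y\}$ and $z=\max I$. Restore all edges $y\to z$ with $y\in X\cup I$ and $y<z$. This costs at most the weight of the rectangle.

**Anchor edges.** Set $z_0=\max J$, and put $z_{l+1}=x_{z_l}-1$ as long as $z_l\in J$. The sequence strictly decreases and ends at a node below $J$, which has all its parents. Let $Z$ be the set of terms in $J$, and restore all parents of the nodes in $Z$. The last term of the sequence is at least $\alpha-1$, so the number of internal edges restored is at most
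$$\sum_{z_l\in Z}(z_l-z_{l+1}-1)\le w .$$

To bound $|Z|$, use (3), (4) and convexity. The region $\Omega$ contains $(m-\alpha-\rho\delta,\ \alpha+\delta)$ for $0\le\delta\le\gamma-\alpha$. It also contains $(\alpha+\delta/\rho,\ m-\alpha-\delta)$ for $0\le\delta\le m-\alpha-\gamma$. Since $z_{l+1}<\xi_{z_l}$, we obtain for $z_l\in Z$:
$$\begin{aligned}
m-\alpha-z_{l+1}&>\rho\,(m-\alpha-z_l)&&\text{if }z_l\ge m-\gamma,\\
z_{l+1}-\alpha&<(z_l-\alpha)/\rho&&\text{if }z_l<m-\gamma .
\end{aligned}$$
In each of the two ranges, the displayed distances lie in $[0,m]$, and at most one is below $1$. Each range thus contains at most $2+L/\ln\rho$ terms. By (3),
$$|Z|\le4L/\ln\rho\le\Delta-1.\tag{7}$$

### B.4 Verification

**Number of deleted edges.** The restored internal edges number at most
$$24wL/\lambda+4w+3\le29wL/\lambda .$$
By (6), this is less than the number of spare edges. So the internal edges that stay deleted are at least as numerous as the entries $\ge T$ in rows $0,\dots,m-1$.

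Each node of $P$ loses its edges to $J\setminus Z$. By (2) and (5), every $t$ with $\binom mt\ge T$ lies in $J\setminus[\alpha,\alpha+\Delta)$. The excluded interval contains at least $\Delta-1$ elements of $J$, which is at least $|Z|$ by (7). So each node of $P$ loses at least as many edges as row $m$ has entries $\ge T$. Together these give the required count.

**Property 3.** Fix $t\in J$ and $h<x_t$. The edge $h\to t$ is present. If $i<x_t$ and $i\ne h$, then $t$ is a common child of $h$ and $i$.

Now let $x_t\le i<t$, so that $h<i$. If the edge $h\to i$ was never deleted, we are done. Otherwise $(h,m-i)\in\Omega\cap J^2$ lies in some rectangle. Let $z\ge i$ be the node assigned to that rectangle. It also contains $(h,m-z)$, so $x_z\le h<x_t$, and monotonicity gives $z<t$. We restored $h\to z$, and either $i=z$ or we restored $i\to z$.

Finally let $u\in P$, and choose $l$ with $z_{l+1}<t\le z_l$. Then
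$$h\le x_t-1\le x_{z_l}-1=z_{l+1}<t .$$
The node $z_{l+1}$ has all its parents. So either it equals $h$ and $u\to h$ is present, or it is a common child of $u$ and $h$. This completes the proof of Lemma 7. ∎

## C OMITTED PROOF OF THE UPPER BOUND

We prove Lemma 9. Let $M(C)$ be the moral graph of $\mathcal H$ restricted to $\mathrm{An}(C\cup\{u,v\})$.

(1) Suppose $S\not\subseteq\mathrm{An}(\{u,v\})$, and take the topologically last $z\in S\setminus\mathrm{An}(\{u,v\})$. It is not an ancestor of any other node of $S\cup\{u,v\}$. So $M(S\setminus\{z\})$ is a subgraph of $M(S)$ that omits $z$. Hence $S\setminus\{z\}$ separates $u$ from $v$, a contradiction.

(2) Let $z\in D$. Then $z\notin\mathrm{An}(S\cup\{u,v\})$, since otherwise $M(S\cup\{z\})=M(S)$ and the separation would persist. A proper descendant $z'$ of $z$ is therefore not a node of $M(S\cup\{z\})$. That graph contains a path from $u$ to $v$ avoiding $S$. The path also lies in $M(S\cup\{z'\})$ and avoids $z'$, so $z'\in D$.

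(3) This is weak transitivity of d-separation (Pearl, 1988): if $u\perp v\mid S$ and $u\perp v\mid S\cup\{z\}$, then $u\perp z\mid S$ or $v\perp z\mid S$. ∎

## D PROOF OF COROLLARY 6

(1) Write $a+b=yn$ and $a=\theta yn$. By (2), $\log_2\binom{a+b}a=n\,y\,h_2(\theta)+O(\log n)$. The uniform distribution on the entries converges to the density $2y\,dy\,d\theta$ on $[0,1]^2$. So the fraction of entries that are at least $2^{\eta n}$ converges to the stated integral. That integral is continuous in $\eta$ and strictly decreases from $1$ to $0$ on $[0,1]$. Theorems 3 and 4 give the claim.

(2) Fix an integer $c\ge0$. The entries with $\min(a,b)\le c$ are at most $n^c$, and there are $(2c+2)n-O_c(1)$ of them. Suppose an entry with $c<a\le b$ is at most $n^c$. Since
$$\binom{a+b}a\ge\max\Big\{2^a,\ \frac{b^{c+1}}{(c+1)!}\Big\},$$
we get $a\le c\log_2n$ and $b=O_c(n^{c/(c+1)})$. There are $o(n)$ such entries.

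Thus $(2c+2+o(1))n$ entries are at most $n^c$. For $k=\binom n2-dn$, the value $\Lambda_k(\mathcal K_n)$ is the $(dn+1)$-th smallest entry, which is $n^{d/2+O(1)}$. An algorithm that finds an independence yields a tester for $\mathcal K_n$, after one more test to check its answer. Conversely, our tester rejects $[\mathcal K_n]$ only by finding an independence. Theorems 3 and 4 again give the claim.

(3) Run Algorithm 2 with $T=n^{c-8}$, which uses at most $n^c$ tests for large $n$. A node of in-degree $a$ has cost at most $n^a$. Under the event of Proposition 13, every deficient node therefore has in-degree greater than $c-8$ in $\mathcal H$. Summing over nodes gives
$$|E(\mathcal G)|\le\frac n{c-8}\,|E(\mathcal H)| .$$

Conversely, an algorithm with ratio below $(n-1)/(2d)$ outputs an incomplete graph whenever $|E(\mathcal H)|\le dn$, and a complete graph whenever $\mathcal H$ is complete, each with probability at least $2/3$. By the testing bound in part (2), this needs more than $n^c$ tests for some $d=2c+O(1)$. ∎
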